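# Worst-case optimal inner–outer iterations for augmented systems

Claude

*Autonomous unpublished manuscript*

**MSC:** 65F08, 65F10, 65Y20

**Keywords:** Augmented system; Generalized symmetric SOR method; Inner–outer iteration; Optimal parameters; Lower bound

## Abstract

Chao, Zhang and Lu (2014) found the best parameters of the generalized symmetric SOR (GSSOR) method when the (1,1) block and the Schur complement preconditioner are inverted exactly. We replace these solves by inner iterations nested to any depth, and optimize over all deterministic matrix–vector methods that are given spectral bounds for consecutive levels. When the (1,1) block is solved exactly and the cumulative budget of each level divides that of the next, we determine the least worst-case error exactly. Nested Chebyshev iteration attains this error, and GSSOR attains its convergence factor. We also allow both solves to be inexact. If all condition number bounds are at least 2 and the costs decrease geometrically, the least work for a small error $\varepsilon$ has the order $(\sum_i w_i^{2/3})^{3/2}\ln(1/\varepsilon)$, with constants independent of the depth. Here $w_i$ is the cost of a product at level $i$ times the square root of the accumulated condition number.

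## 1. Introduction

We are concerned with the augmented linear system

$$
\begin{pmatrix}A&B\\ B^T&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}b\\ q\end{pmatrix},\tag{1.1}
$$

with $A\in\mathbb R^{n\times n}$ symmetric positive definite (SPD) and $B\in\mathbb R^{n\times m}$ of rank $m$. Eliminating $x$ gives $Sy=g$, where $S=B^TA^{-1}B$ and $g=B^TA^{-1}b-q$. Incompressible flow, mixed finite elements and constrained minimization all lead to such systems; see [1].

Relaxation methods for (1.1) include the SOR-like method [2], the GSOR method [3] and the GSSOR method [4]. They use an SPD approximation $Q$ of $S$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $Q^{-1}S$. Chao, Zhang and Lu [5] showed that the optimal convergence factor of GSSOR is

$$
\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}},\tag{1.2}
$$

and observed that GSOR has the same optimum. Variants with more parameters also lead to (1.2); see [6]. This is the Chebyshev factor, whose worst-case optimality for one matrix is classical [7,8].

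Formula (1.2) presupposes exact solves with $A$ and $Q$. For large problems these are replaced by inner iterations, whose preconditioners may need further inner iterations. Inexact solves with $A$ were analyzed in [9–11]. Inner–outer Chebyshev and conjugate gradient iterations were studied in [12–14], and Giladi, Golub and Keller [13] optimized the inner tolerances of the former. Recursive Chebyshev iteration underlies the algebraic multilevel iteration of Axelsson and Vassilevski [15] and the solver of Spielman and Teng [16]. A Krylov counterpart is given in [17].

These works analyze particular schemes. Lower bounds that count two kinds of operations were proved in related models by Scaman et al. [18] and Salim et al. [19]. They give the order of each count separately, but not the rate at which one operation can be traded for another.

We therefore ask for the best method when every level has its own budget. The method may interleave the levels adaptively, use warm starts and reuse all earlier vectors. For deterministic methods, and in the worst case over systems with given spectral bounds, we prove the following.

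- If $A$ is solved exactly and the cumulative budgets divide one another, nested Chebyshev iteration has exactly the smallest possible error, at every depth (Theorem 2.6). GSSOR with the same inner iterations has the best convergence factor (Corollary 2.7).
- If $Q$ is solved exactly and $A$ is not, an accelerated inexact GSOR sweep achieves at least the fraction $1-\sqrt{\mu_{\min}/\mu_{\max}}$ of the best rate for its budget (Corollary 2.8).
- If both solves may be inexact, the least work obeys a $2/3$-power law, under the assumptions on costs and condition numbers in Theorem 2.9. The bounds obtained by considering each level separately cannot all be attained with constants independent of the depth.

The attaining methods come from [5,9,15], and the rotation argument in Lemma 2.5 is Nemirovsky's [8]. The new ingredient is Lemma 2.4. It builds hard matrices while the order of the operations is being revealed, and loses no constant from one level to the next. To our knowledge, the resulting exact bound is new even with one inner level.

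## 2. Optimal inner–outer iterations

Put $Q_0=S$, $Q_1=Q$ and $A_1=A$. Let $Q_1,\dots,Q_{d+1}$ and $A_1,\dots,A_{d'+1}$ be two chains of SPD matrices such that

$$
\kappa_i^{-1/2}Q_{i+1}\le Q_i\le\kappa_i^{1/2}Q_{i+1},\qquad 0\le i\le d,\tag{2.1}
$$

$$
(\kappa_i')^{-1/2}A_{i+1}\le A_i\le(\kappa_i')^{1/2}A_{i+1},\qquad 1\le i\le d'.\tag{2.2}
$$

The numbers $\kappa_i,\kappa'_i>1$ are given, and the inequalities are between quadratic forms. Any two-sided spectral bounds take this form after the preconditioners are rescaled. In particular, $\kappa_0$ plays the role of $\mu_{\max}/\mu_{\min}$. A system (1.1) of any dimension, with a nonzero right-hand side and such chains, is called *admissible*.

Only the last matrix of each chain can be inverted. Thus $d'=0$ means that $A$ is solved exactly, and $d=d'=0$ is the setting of [5].

A *method* receives $b$, $q$ and the spectral bounds, and learns about the matrices through *queries*. A query is a product of a vector with one of $B,B^T,Q_i,A_i$ ($i\ge1$), or a solve with $Q_{d+1}$ or $A_{d'+1}$. Each query, the decision to stop and the output $\hat y$ are arbitrary deterministic functions of the data and the earlier answers. The total number of queries must be bounded independently of the system. With $\|v\|_M^2=v^TMv$, the error is

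$$
\mathrm{ERR}=\frac{\|\hat y-y\|_S}{\max\{\|x\|_A,\|y\|_S\}}.
$$

Let $\mathbf N=(N_0,\dots,N_d)$ be a nondecreasing sequence of positive integers. A run has *budget* $\mathbf N$ if, for every $i$, it makes fewer than $N_i$ products with $B,Q_1,\dots,Q_i$ altogether.

Similarly, a run has *primed budget* $\mathbf N'$ if, for $0\le i\le d'$, it makes fewer than $N_i'$ products with $B^T,A_1,\dots,A_i$ altogether. In the primed budget we do not count a product $Av$ made immediately after $B^Tv$ with the same $v$. This convention only strengthens the lower bounds.

Define

$$
\varphi_i(\theta)=\operatorname{artanh}\big(\kappa_i^{-1/2}\tanh\theta\big),\qquad 0\le\theta\le\infty,
$$

$$
\xi_d=\varphi_d(\infty),\qquad \xi_i=\varphi_i\Big(\frac{N_{i+1}}{N_i}\,\xi_{i+1}\Big)\quad(0\le i<d),\qquad \Theta(\mathbf N)=N_0\xi_0,\tag{2.3}
$$

and

$$
K_{-1}=1,\qquad K_i=\kappa_0\cdots\kappa_i,\qquad \Lambda(\mathbf N)=\sum_{i=0}^d\frac{K_i-K_{i-1}}{N_i^2}.\tag{2.4}
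$$

Primed quantities are formed in the same way from $\kappa_0'=\kappa_0,\kappa_1',\dots,\kappa'_{d'}$. For SPD matrices we write $P\sim_\xi M$ if the spectrum $\sigma(P^{-1}M)$ lies in $[\tanh\xi,\coth\xi]$.

We begin with two known estimates, in the form needed below.

**Lemma 2.1** (cf. [15,20]). *Let $P\sim_\xi M$ with $0<\xi<\infty$, and let $j\ge1$ be an integer. With $j$ solves with $P$ and $j-1$ products with $M$, one can solve $Mv=g$ with relative error at most $1/\cosh 2j\xi$ in the $M$-norm. At the same cost one can apply $\hat M^{-1}$, where $\hat M$ is an SPD matrix with $\hat M\sim_{j\xi}M$.*

**Proof.** Let $T_j$ be the Chebyshev polynomial and set

$$
r(\lambda)=\frac{T_j(\cosh2\xi-\lambda\sinh2\xi)}{\cosh 2j\xi}.
$$

Then $r(0)=1$, and $|r|\le1/\cosh2j\xi$ on $[\tanh\xi,\coth\xi]$. The symmetric matrix $G=(I-r(P^{-1}M))M^{-1}$ is a polynomial of degree $j-1$ in $P^{-1}M$, multiplied by $P^{-1}$. Hence $Gg$ has the stated cost and error. For $\hat M^{-1}=\coth(2j\xi)\,G$, the eigenvalues of $\hat M^{-1}M$ lie between the numbers $(\cosh2j\xi\mp1)/\sinh2j\xi$. These are $\tanh j\xi$ and $\coth j\xi$. $\square$

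The *nested Chebyshev iteration* is defined as follows. Given positive integers $j_1,\dots,j_d$, put $p_0=1$ and $p_i=j_1\cdots j_i$, and use (2.3) with $N_i/N_{i-1}=j_i$. Start with $\hat Q_{d+1}=Q_{d+1}$. For $i=d,\dots,1$, obtain $\hat Q_i$ from Lemma 2.1 with $M=Q_i$, $P=\hat Q_{i+1}$, $\xi=\xi_i$ and $j=j_i$. By (2.1) and induction,

$$
\hat Q_{i+1}\sim_{\xi_i}Q_i\quad(0\le i\le d),\qquad \hat Q_i\sim_{j_i\xi_i}Q_i\quad(1\le i\le d).\tag{2.5}
$$

Write $\hat Q=\hat Q_1$. One application of $\hat Q^{-1}$ uses $p_i-p_{i-1}$ products with $Q_i$ and $p_d$ solves with $Q_{d+1}$. The same construction applies to the chain of $A$.

**Lemma 2.2** (cf. [9,11]). *Let $\hat A,\hat Q$ be SPD, with $\sigma(\hat A^{-1}A)\subset[1+\delta,a]$ for some $\delta>0$, and $\sigma(\hat Q^{-1}S)\subset[1/s,s]$. Consider the inexact GSOR sweep*

$$
x^+=x+\hat A^{-1}(b-Ax-By),\qquad y^+=y+\hat Q^{-1}(B^Tx^+-q).\tag{2.6}
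$$

*Starting from zero, $k$ sweeps with Chebyshev acceleration give*

$$
\mathrm{ERR}\le C(\delta,s)\,e^{-2k\zeta},\qquad \coth\zeta=\sqrt a\,(1+s).
$$

**Proof.** After a change of variables, $\hat A=I$ and $\hat Q=I$. The iteration matrix of (2.6) is $I-\mathcal M$, where

$$
\mathcal M=\begin{pmatrix}A&B\\ B^T(A-I)&B^TB\end{pmatrix}.
$$

This matrix is self-adjoint in the inner product $\operatorname{diag}(A-I,I)$. That inner product is equivalent to $\operatorname{diag}(A,S)$, with constants depending only on $\delta$ and $s$.

If $\lambda\notin[1,a]$ is an eigenvalue, the second block $v$ of an eigenvector is nonzero and satisfies

$$
\lambda v=(\lambda-1)B^T(\lambda I-A)^{-1}Bv .
$$

For $\lambda<1$ the matrix on the right is positive definite, so $\lambda>0$. Then $(A-\lambda I)^{-1}\ge A^{-1}$ gives $\lambda\ge(1-\lambda)/s$. For $\lambda>a$, the inequality $(\lambda I-A)^{-1}\le\frac a{\lambda-a}A^{-1}$ gives $\lambda-a\le as$. Therefore $\sigma(\mathcal M)\subset[1/(1+s),\,a(1+s)]$, and the Chebyshev bound for this interval proves the claim. $\square$

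**Lemma 2.3.** *Each $\varphi_i$ is increasing and concave, with $\varphi_i(0)=0$. For every budget,*

$$
\frac1{(N_0\xi_0)^2}\ge\frac23\Lambda(\mathbf N),\qquad \frac1{(N_0\sinh\xi_0)^2}\le\Lambda(\mathbf N).\tag{2.7}
$$

**Proof.** The derivative of $\varphi_i$ is $\kappa_i^{-1/2}/\big(1+(1-\kappa_i^{-1})\sinh^2\theta\big)$, which is positive and decreasing.

The function $h(\theta)=\coth^2\theta-\theta^{-2}$ has $h(0+)=2/3$. It is increasing because $\sinh^3\theta\ge\theta^3\cosh\theta$. The last inequality follows by comparing Taylor coefficients, since $3^k-3\ge4k(k-1)(k-2)$ for odd $k\ge3$.

Let $\theta_i=N_{i+1}\xi_{i+1}/N_i$ for $i<d$, and $\theta_d=\infty$. We have $\coth^2\xi_i=\kappa_i\coth^2\theta_i$ and $\xi_i\le\theta_i$. Hence

$$
\xi_i^{-2}=\kappa_i\theta_i^{-2}+\kappa_ih(\theta_i)-h(\xi_i)\ge\kappa_i\theta_i^{-2}+\tfrac23(\kappa_i-1),
$$

$$
\sinh^{-2}\xi_i=\kappa_i\sinh^{-2}\theta_i+\kappa_i-1 .
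$$

Also $N_i\sinh\theta_i\ge N_{i+1}\sinh\xi_{i+1}$ for $i<d$, by convexity of $\sinh$. Multiply each displayed relation by $K_{i-1}/N_i^2$ and sum over $i$. Both sums telescope and give (2.7). $\square$

We now construct the hard matrices. For $0<\theta\le\infty$ and real $u,v$, put

$$
E_\theta(u,v)=\tanh\theta\,(u+v)^2+\coth\theta\,(u-v)^2 .
$$

Passing from $\theta$ to $\varphi_i(\theta)$ divides the first coefficient by $\kappa_i^{1/2}$ and multiplies the second by $\kappa_i^{1/2}$. Thus

$$
\kappa_i^{-1/2}E_\theta\le E_{\varphi_i(\theta)}\le\kappa_i^{1/2}E_\theta.\tag{2.8}
$$

For finite $\theta$, solving $f''=f$ shows that $E_\theta(u,v)$ is the minimum of $2\int_0^{2\theta}(f'^2+f^2)$ subject to $f(0)=u$ and $f(2\theta)=v$. Joining two intervals gives

$$
\min_v\big[E_\theta(u,v)+E_\eta(v,w)\big]=E_{\theta+\eta}(u,w),\qquad 0<\theta,\eta<\infty.\tag{2.9}
$$

Fix $l\ge1$ and sets

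$$
\{0,l\}\subset J_0\subset J_1\subset\dots\subset J_d=\{0,1,\dots,l\}.
$$

An *$i$-block* is an interval $[s,t]$ between consecutive elements of $J_i$. We give it a parameter $\theta$ and a *length* $\varphi_i(\theta)$. For a $d$-block, $\theta=\infty$. For an $i$-block with $i<d$, $\theta$ is the sum of the lengths of the $(i+1)$-blocks inside it. Let $L_i$ be the total length of the $i$-blocks.

Define symmetric matrices on $\mathbb R^{l+1}$, with basis $e_0,\dots,e_l$, by

$$
v^TM_{d+1}v=\sum_{t=1}^lE_\infty(v_{t-1},v_t),
$$

$$
v^TM_iv=v^TM_{i+1}v+\sum_{i\text{-blocks }[s,t]}\big(E_{\varphi_i(\theta)}-E_\theta\big)(v_s,v_t),\qquad i=d,\dots,0.\tag{2.10}
$$

In particular, $M_{d+1}=\operatorname{diag}(2,4,\dots,4,2)$.

**Lemma 2.4.** *These matrices have the following properties.*

*(a) They are SPD, and $\kappa_i^{-1/2}M_{i+1}\le M_i\le\kappa_i^{1/2}M_{i+1}$.*

*(b) If $0<t\in J_i$, then the columns $0,\dots,t-1$ of $M_i$ are supported in $\{0,\dots,t\}$. They depend only on the sets $J_k\cap[0,t]$, $k\ge i$.*

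*(c) Let $v^*=M_0^{-1}e_0$. Every $v$ with $v_l=0$ satisfies*

$$
\|v-v^*\|_{M_0}\ge\frac{\|v^*\|_{M_0}}{\cosh 2L_0}.
$$

*(d) If there are at most $N_i$ $i$-blocks for each $i$, then $L_0\le\Theta(\mathbf N)$.*

**Proof.** Set $J_{d+1}=J_d$. For $s<t$ in $J_i$, let $F_i^{s,t}(v)$ collect those terms of $v^TM_iv$ whose intervals lie in $[s,t]$. We claim that, for $i\le d$,

$$
\min_{v_{s+1},\dots,v_{t-1}}F_i^{s,t}(v)=E_L(v_s,v_t),\tag{2.11}
$$

where $L$ is the total length of the $i$-blocks in $[s,t]$.

We use downward induction on $i$. On a single $i$-block with parameter $\theta$,

$$
F_{i+1}^{s,t}(v)=E_\theta(v_s,v_t)+D(v),
$$

where $D\ge0$ and the minimum of $D$ over the interior variables is zero for all $v_s,v_t$. For $i=d$ this holds with $D=0$, and for $i<d$ it is the induction hypothesis. By (2.10),

$$
F_i^{s,t}(v)=E_{\varphi_i(\theta)}(v_s,v_t)+D(v).
$$

This proves (2.11) for one block, and (2.9) extends it to consecutive blocks. By (2.8) and $D\ge0$, the two forms on a block agree within the factors $\kappa_i^{\pm1/2}$. Summing over the blocks gives (a).

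If $t\in J_i$, every block of level $k\ge i$ lies in $[0,t]$ or in $[t,l]$. Blocks of the second kind do not involve $v_0,\dots,v_{t-1}$. The parameters of blocks of the first kind are determined inside $[0,t]$. This proves (b).

By (2.11), the principal submatrix of $M_0^{-1}$ with indices $0,l$ is the inverse of the matrix of $E_{L_0}$. Its diagonal entries have a common value $z$, and its off-diagonal entry is

$$
z\,\frac{\coth L_0-\tanh L_0}{\coth L_0+\tanh L_0}=\frac z{\cosh2L_0}.
$$

Thus $\|v^*\|_{M_0}^2=z$. The Cauchy–Schwarz inequality gives

$$
\frac z{\cosh2L_0}=e_l^T(v^*-v)\le\sqrt z\,\|v^*-v\|_{M_0},
$$

which is (c).

Finally, $L_d\le N_d\xi_d$. For $i<d$, the parameters of the $i$-blocks add up to $L_{i+1}$. Append zeros to obtain $N_i$ parameters. Jensen's inequality and Lemma 2.3 give $L_i\le N_i\varphi_i(L_{i+1}/N_i)$. By induction $L_i\le N_i\xi_i$, which proves (d). $\square$

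**Lemma 2.5.** *For every method there is an admissible system on which*

$$
\mathrm{ERR}\ge\frac1{\cosh2\Theta(\mathbf N)}\tag{2.12}
$$

*whenever the run on that system has budget $\mathbf N$. There is also an admissible system on which*

$$
\mathrm{ERR}\ge\frac{\kappa_0^{-1/2}}{\cosh2\Theta'(\mathbf N')}\tag{2.13}
$$

*whenever the run on that system has primed budget $\mathbf N'$.*

**Proof.** Suppose the method makes at most $R$ queries, and take $n=m=2R+3$. The integer $l\le R+1$ and the sets $J_i$ will be chosen during the run, starting with $0\in J_i$.

Write $M_0=C^TC$, with $C$ the upper triangular Cholesky factor. Extend $C$ and all $M_i$ by the identity on additional orthonormal vectors $f_1,\dots,f_{n-l-1}$. For (2.12) we use

$$
A_i=I,\quad Q_i=UM_iU^T\quad(i\ge1),\qquad B=VCU^T,\qquad b=0,\quad q=-Ue_0,\tag{2.14}
$$

with orthogonal $U$ and $V$. Then $S=UM_0U^T$, so the system is admissible by Lemma 2.4(a).

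We define $U$ and $V$ gradually, as isometries. Initially $Ue_0$ is any unit vector. Call a product with $B$ a counted query of level $0$, and a product with $Q_i$, $1\le i\le d$, a counted query of level $i$.

Suppose that $t$ counted queries have been made, and that the last one of level $0$ had number $s$ (with $s=0$ if there was none). We maintain the following state: $U$ is defined on $e_0,\dots,e_t$, the map $V$ is defined on $e_0,\dots,e_{s-1}$, and both are defined on the same initial segment of $f_1,f_2,\dots$.

When a vector is submitted, extend both maps to the next $f$, in such a way that the vector lies in the range of $U$ if it belongs to the $y$-space, and of $V$ otherwise. To do so, map $f$ to the normalized component of the vector orthogonal to the present range, if that component is nonzero. Then proceed according to the query.

*Case I: a product with $Q_i$, $1\le i\le d$.* Put $t+1$ in $J_i,\dots,J_d$, and extend $U$ to $e_{t+1}$. By Lemma 2.4(b), the answer is now determined, regardless of later choices.

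*Case II: a product with $B$.* Put $t+1$ in every $J_i$. Extend $U$ to $e_{t+1}$ and $V$ to $e_s,\dots,e_t$. The matrix $C$ preserves $\operatorname{span}(e_0,\dots,e_t)$. Its action there depends only on the corresponding leading submatrix of $M_0$, which is determined by Lemma 2.4(b). So the answer is determined. The product of $Q_1$ with the same vector is determined as well.

*Case III: any other query.* The matrix $C^T=M_0C^{-1}$ maps $\operatorname{span}(e_0,\dots,e_{s-1})$ into $\operatorname{span}(e_0,\dots,e_s)$, in a way already determined. This covers products with $B^T$. The matrix $M_{d+1}$ is diagonal, with entries $2,4,\dots,4$ on $e_0,\dots,e_t$, because we shall have $l>t$. Queries involving the $A_i$ return the submitted vector.

When the method stops, extend the maps to one more $f$ so that $\hat y$ lies in the range of $U$. Put $l=t+1$, add $l$ to every $J_i$, and complete $U,V$ to orthogonal matrices. At most $R+1$ vectors $f$ have been used, so the dimension suffices. All answers agree with the final system (2.14), and the deterministic method therefore makes exactly this run on it.

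The solution satisfies $y=Uv^*$ and $\|x\|_A=\|y\|_S$, while $U^T\hat y$ has no component along $e_l$. Lemma 2.4(c) gives

$$
\mathrm{ERR}\ge1/\cosh2L_0.\tag{2.15}
$$

The number of $i$-blocks is one more than the number of counted queries of level at most $i$. Hence Lemma 2.4(d) yields (2.12).

For (2.13), build the $M_i$ from the primed numbers and exchange the two spaces:

$$
Q_i=I,\quad A_i=UM_iU^T\quad(i\ge1),\qquad B^T=VCU^T,\qquad b=Ue_0,\quad q=0.
$$

Now $S=VCM_1^{-1}C^TV^T$ has the spectrum of $M_1^{-1}M_0$, so this system is admissible. The same construction applies. The uncounted products with $A$ are covered by the last sentence of Case II.

The solution is $x=0$, $y=VCv^*$. The output can be placed in the range of $V$. Apart from its $f$-components it then equals $VCv$ with $v_l=0$. Lemma 2.4 gives $\|\hat y-y\|_2\ge\|y\|_2/\cosh2\Theta'(\mathbf N')$. Passing to the $S$-norm loses at most the factor $\kappa_0^{-1/2}$. $\square$

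Let $e(\mathbf N)$ be the infimum, over methods that always have budget $\mathbf N$, of the supremum of ERR over admissible systems.

**Theorem 2.6.** *Suppose that $A$ is solved exactly, and let $d\ge0$.*

*(a) If $N_{i-1}$ divides $N_i$ for $1\le i\le d$, then*

$$
e(\mathbf N)=\frac1{\cosh(2N_0\xi_0)},\tag{2.16}
$$

*with $\xi_0$ given by (2.3). This value is attained by $N_0$ outer Chebyshev steps, with $j_i=N_i/N_{i-1}$ nested Chebyshev steps at level $i$.*

*(b) If $\kappa_0\ge2$, then every budget satisfies*

$$
\frac{0.96}{\sqrt{\Lambda(\mathbf N)}}\le\operatorname{arcosh}\frac1{e(\mathbf N)}\le\frac{\sqrt6}{\sqrt{\Lambda(\mathbf N)}}.\tag{2.17}
$$

**Proof.** (a) The lower bound is (2.12). For the upper bound, form $g$ and apply Lemma 2.1 with $M=S$, $P=\hat Q$ and $j=N_0$. By (2.5), the error is at most (2.16). The number of products with $B,Q_1,\dots,Q_i$ is

$$
(N_0-1)+N_0(p_i-1)=N_i-1 .
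$$

(b) The right inequality follows from (2.12) and (2.7). For the left one, round each $N_i$ down to the form $2^kN_0$ with $k\ge0$. This multiplies $\Lambda$ by at most 4, and (a) applies to the rounded budget. By (2.7), its parameter $\tilde\xi_0$ satisfies

$$
\sinh\tilde\xi_0\ge z:=\frac1{2N_0\sqrt{\Lambda(\mathbf N)}}.
$$

Since $N_0^2\Lambda(\mathbf N)\ge\kappa_0-1\ge1$, we have $z\le1/2$. By concavity, $\operatorname{arsinh}z\ge2z\operatorname{arsinh}\frac12\ge0.96z$. Thus $2N_0\tilde\xi_0\ge0.96/\sqrt{\Lambda(\mathbf N)}$. $\square$

We return to the GSSOR method. With $\hat Q$ in place of $Q$, it reads

$$
\begin{aligned}
x^{(k+1/2)}&=(1-\omega)x^{(k)}+\omega A^{-1}(b-By^{(k)}),\\
y^{(k+1)}&=y^{(k)}+\frac{\tau(2-\tau)}{1-\tau}\,\hat Q^{-1}(B^Tx^{(k+1/2)}-q),\\
x^{(k+1)}&=(1-\omega)x^{(k+1/2)}+\omega A^{-1}(b-By^{(k+1)}).
\end{aligned}
$$

For the spectral interval $[\tanh\xi_0,\coth\xi_0]$, the parameters of [5, Theorem 2.5] become

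$$
\omega=1\pm\rho,\qquad \tau=\frac{3\pm\sqrt5}2,\qquad\text{where }\rho=e^{-2\xi_0}.\tag{2.18}
$$

**Corollary 2.7.** *Suppose that $A$ is solved exactly, and fix $j_1,\dots,j_d$. Start GSSOR with $x^{(0)}=A^{-1}b$, $y^{(0)}=0$ and the parameters (2.18). It computes $y^{(k)}$ with budget $N_i=kp_i$ and*

$$
\mathrm{ERR}\le\frac{3k}{1-\rho}\,\rho^k .
$$

*Every method with this budget has worst-case error at least $\rho^k$.*

**Proof.** The lower bound follows from (2.16). Computing $y^{(k)}$ needs $k-1$ products with $B$ and $k$ applications of $\hat Q^{-1}$, which gives the budget.

We have $\tau(2-\tau)/(1-\tau)=1$ and, for $k\ge1$,

$$
x^{(k+1/2)}=\rho^2x^{(k-1/2)}+(1-\rho^2)A^{-1}(b-By^{(k)}).
$$

Therefore $u_k=\rho^{-k}(y^{(k)}-y)$ satisfies

$$
u_{k+1}=2Zu_k-u_{k-1},\qquad 2\rho Z=(1+\rho^2)I-(1-\rho^2)\hat Q^{-1}S .
$$

The matrix $Z$ is self-adjoint in the $S$-inner product, with spectrum in $[-1,1]$. The bound for Chebyshev polynomials of the second kind gives $\|u_k\|_S\le k\|u_1\|_S+(k-1)\|u_0\|_S$. Finally, $\rho u_1=(I-\hat Q^{-1}S)u_0$ implies $\|u_1\|_S\le2\|u_0\|_S/(1-\rho)$. $\square$

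**Corollary 2.8.** *Suppose that $Q$ is solved exactly, and fix inner step numbers $j_1',\dots,j'_{d'}$ for $A$. With a suitable scaling of $\hat A$, $k$ accelerated sweeps (2.6) have primed budget $N_i'=(k+1)p_i'$ and give*

$$
\mathrm{ERR}\le C\exp\big(-2(1-\kappa_0^{-1/2})\,k\,\xi_0'\big),
$$

*with $C$ independent of $k$ and of the admissible system. Every method with this primed budget has worst-case error at least $\kappa_0^{-1/2}\exp(-2(k+1)\xi_0')$.*

**Proof.** The lower bound follows from (2.13). In each sweep, multiply the correction $\hat A^{-1}(b-Ax-By)$ by $B^T$ and then by $A$, and update $B^Tx$ and $Ax$ by linear combinations. This respects the primed budget.

Nested iteration gives $\hat A_1\sim_{\theta'}A$, where $\xi_0'=\varphi_0(\theta')$. Put $t=\tanh\theta'$ and $s=\sqrt{\kappa_0}$. After scaling $\hat A_1$, Lemma 2.2 applies with $a=(1+\delta)/t^2$. Since $\operatorname{artanh}z<z/(1-z^2)$ for $0<z<1$,

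$$
(1-s^{-1})\,\xi_0'<\frac t{1+s},\qquad\text{whereas}\qquad \zeta>\frac t{\sqrt{1+\delta}\,(1+s)}.
$$

A sufficiently small $\delta$ completes the proof. $\square$

Now let both chains have any depth. Charge $c_0=c_0'>0$ for a product with $B$ or $B^T$. Charge $c_i>0$ for a product with $Q_i$ ($1\le i\le d$), and $c_i'>0$ for a product with $A_i$ ($1\le i\le d'$). Queries with the last matrix of each chain are free. Let $W(\varepsilon)$ be the least worst-case work that guarantees $\mathrm{ERR}\le\varepsilon$. Put

$$
w_i=c_i\sqrt{K_i},\qquad w_i'=c_i'\sqrt{K_i'},\qquad 
\mathcal W=\Big(\sum_{i=0}^dw_i^{2/3}+\sum_{i=1}^{d'}(w_i')^{2/3}\Big)^{3/2}.
$$

**Theorem 2.9.** *Suppose that all $\kappa_i,\kappa_i'\ge2$. Suppose also that the costs are nonincreasing along each chain, and that*

$$
\sum_{k\ge i}c_k\le\gamma c_i,\qquad \sum_{k\ge i}c_k'\le\gamma c_i'\qquad\text{for all } i.
$$

*Then, for all sufficiently small $\varepsilon$,*

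$$
\frac{\mathcal W}{10\gamma}\,\ln\frac1\varepsilon\le W(\varepsilon)\le3\,\mathcal W\ln\frac1\varepsilon.\tag{2.19}
$$

**Proof.** Consider a method with error at most $\varepsilon$ and work at most $W$. On the first system of Lemma 2.5, let $N_i-1$ be its actual number of counted queries of level at most $i$. The assumption on the costs gives $\sum_ic_i(N_i-1)\le\gamma W$.

Put $\lambda=\ln(1/(\varepsilon\sqrt{\kappa_0}))>0$. By (2.12), $2\Theta(\mathbf N)\ge\lambda$. Since $K_i\le2(K_i-K_{i-1})$, (2.7) gives

$$
\sum_{i=0}^d\frac{K_i}{N_i^2}\le\frac{12}{\lambda^2}.\tag{2.20}
$$

Hölder's inequality now yields

$$
\sum_{i=0}^dw_i^{2/3}=\sum_{i=0}^d(c_iN_i)^{2/3}\Big(\frac{K_i}{N_i^2}\Big)^{1/3}
\le\Big(\gamma W+\sum_ic_i\Big)^{2/3}\Big(\frac{12}{\lambda^2}\Big)^{1/3}.
$$

By (2.13), the same inequality holds for the primed chain. One of the two left sides is at least $\mathcal W^{2/3}/2$. Hence $\gamma W\ge\lambda\mathcal W/\sqrt{96}-O(1)$ as $\varepsilon\to0$, which proves the lower bound.

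For the upper bound, put $\nu_i=\mathcal W^{1/3}(K_i/c_i)^{1/3}$, and define $\nu_i'$ likewise. Let $\sum^*$ run over both chains, with level 0 taken once. Then

$$
\sum\nolimits^*\frac{K_i}{\nu_i^2}=1,\qquad \sum\nolimits^*c_i\nu_i=\mathcal W .
$$

Both sequences are nondecreasing, and $\nu_0\ge\sqrt{\kappa_0}$. For $i\ge1$, let $p_i$ be the least power of two not smaller than $\nu_i/\sqrt{\kappa_0}$, and choose $p_i'$ in the same way. Set $p_0=p_0'=1$, and use the integers $p_i/p_{i-1}$ and $p_i'/p_{i-1}'$ as inner step numbers.

We obtain $\hat Q\sim_\theta Q$ and $\hat A_1\sim_{\theta'}A$, where the parameter is $\infty$ for an exact solve. For $d\ge1$ we have $\theta=p_1\xi_1$, so $\sinh\theta\ge p_1\sinh\xi_1$. The second inequality in (2.7), applied to the levels $1,\dots,d$, gives

$$
\sinh^{-2}\theta\le\sum_{i=1}^d\frac{\kappa_1\cdots\kappa_i}{p_i^2}\le\sum_{i=1}^d\frac{K_i}{\nu_i^2}.
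$$

Adding the primed inequality shows that $\coth^2\theta+\coth^2\theta'\le3$. Thus $\coth\theta'\le\sqrt2$ and $\coth\theta\coth\theta'\le3/2$.

Scale $\hat A_1$ and apply Lemma 2.2 with $\delta=0.1$, $a=1.1\coth^2\theta'$ and $s=\sqrt{\kappa_0}\coth\theta$. Then

$$
\frac1\zeta\le\coth\zeta\le\sqrt{1.1}\,\Big(\sqrt2+\frac32\sqrt{\kappa_0}\Big)<2.7\sqrt{\kappa_0}.
$$

So $1.35\sqrt{\kappa_0}\ln(1/\varepsilon)+O(1)$ sweeps suffice. Including the product with $A$ for the residual, each sweep costs at most

$$
2c_0+\sum_{i=1}^dc_ip_i+\sum_{i=1}^{d'}c_i'p_i'\le\frac{2\mathcal W}{\sqrt{\kappa_0}} .
$$

This proves the upper bound. $\square$

**Remark 2.10.** The lower bounds apply to flexible Krylov methods, variable inner tolerances and subspace recycling, since these are methods in the above sense. They are worst-case bounds, and the order of the hard system grows with the number of queries. They do not exclude faster convergence on a particular discretization. We have not determined the exact optimal error when $A$ is inexact, and we make no claim about randomized methods.

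## 3. Examples

Two examples show how the results determine the inner step numbers. All figures are evaluations of the formulas, rather than measurements.

**Example 3.1** (One inner level). Let $d=1$ and $d'=0$, and put

$$
\alpha=\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1},\qquad \beta=\frac{\sqrt{\kappa_1}-1}{\sqrt{\kappa_1}+1}.
$$

Here $\alpha$ is the factor (1.2). By Corollary 2.7, the best convergence factor with $j-1$ products with $Q$ per outer step is

$$
\rho_j=e^{-2\varphi_0(j\xi_1)}=\frac{\alpha+\beta^j}{1+\alpha\beta^j}.\tag{3.1}
$$

In this example, charge 1 for a product with $Q$. Charge $c\ge1$ for a product with $B$, this price covering the rest of the outer step. Then

$$
\lim_{\varepsilon\to0}\frac{W(\varepsilon)}{\ln(1/\varepsilon)}=\min_{j=1,2,\dots}\frac{c+j-1}{\ln(1/\rho_j)}.\tag{3.2}
$$

GSSOR gives the upper bound. For the lower bound, suppose the 0-blocks in the proof of Lemma 2.5 contain $l_1,\dots,l_k$ unit intervals. The work of the run is $\sum_s(c+l_s-1)-c$. By (2.15), an error of at most $\varepsilon$ requires

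$$
\sum_s\ln(1/\rho_{l_s})=2L_0\ge\ln(1/\varepsilon).
$$

These two relations prove (3.2). Thus a constant number of inner steps is asymptotically optimal among all adaptive deterministic methods.

Table 1 gives an instance, in which the minimum occurs at $j=8$. An accurate inner solve almost recovers (1.2), but more than doubles the work.

**Table 1.** Optimal factor and work for $\kappa_0=9$, $\kappa_1=81$, $c=5$.

| $j$ | 1 | 2 | 4 | 7 | 8 | 9 | 16 | 32 |
|---|---|---|---|---|---|---|---|---|
| $\rho_j$ | 0.929 | 0.864 | 0.755 | 0.642 | 0.616 | 0.594 | 0.521 | 0.501 |
| $(c+j-1)/\ln(1/\rho_j)$ | 67.5 | 40.9 | 28.5 | 24.9 | 24.8 | 25.0 | 30.7 | 52.0 |

As $\kappa_0\to\infty$, the quotient in (3.2) is asymptotic to $\frac12\sqrt{\kappa_0}\,(c+j-1)\coth j\xi_1$. For $c>1$, the real minimizer of this expression solves

$$
\sinh2j\xi_1-2j\xi_1=2(c-1)\xi_1 .
$$

For fixed $c$ and $\kappa_1\to\infty$, this minimizer is asymptotic to $\big(\tfrac32(c-1)\kappa_1\big)^{1/3}$.

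**Example 3.2** (Many levels). Let $d'=0$, $\kappa_i=4$ and $c_i=2^{-i}$. Then $w_i=2$, and we may take $\gamma=2$.

Considered separately, the levels require $N_i$ to be at least of the order $\sqrt{K_i}\ln(1/\varepsilon)$. Adding their costs gives only the order $(d+1)\ln(1/\varepsilon)$. However, $\mathcal W=2(d+1)^{3/2}$, so for small $\varepsilon$ Theorem 2.9 gives

$$
\tfrac1{10}(d+1)^{3/2}\ln\tfrac1\varepsilon\le W(\varepsilon)\le6(d+1)^{3/2}\ln\tfrac1\varepsilon .
$$

The W-cycle $j_1=\dots=j_d=2$ attains this order. Indeed, (2.3) becomes $\coth\xi_i=\coth\xi_{i+1}+\tanh\xi_{i+1}$ with $\coth\xi_d=2$. Hence $2d+4\le\coth^2\xi_0\le3d+4$, while one outer step costs $2+d/2$. The additional factor $\sqrt{d+1}$ therefore cannot be removed by any deterministic method in this model.

## References

[1] M. Benzi, G.H. Golub, J. Liesen, Numerical solution of saddle point problems, Acta Numer. 14 (2005) 1–137.

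[2] G.H. Golub, X. Wu, J.-Y. Yuan, SOR-like methods for augmented systems, BIT 41 (2001) 71–85.

[3] Z.-Z. Bai, B.N. Parlett, Z.-Q. Wang, On generalized successive overrelaxation methods for augmented linear systems, Numer. Math. 102 (2005) 1–38.

[4] G.-F. Zhang, Q.-H. Lu, On generalized symmetric SOR method for augmented systems, J. Comput. Appl. Math. 219 (2008) 51–58.

[5] Z. Chao, N. Zhang, Y. Lu, Optimal parameters of the generalized symmetric SOR method for augmented systems, J. Comput. Appl. Math. 266 (2014) 52–60.

[6] M.A. Louka, N.M. Missirlis, A comparison of the extrapolated successive overrelaxation and the preconditioned simultaneous displacement methods for augmented linear systems, arXiv:1502.02280, 2015.

[7] A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, Numer. Math. 33 (1979) 181–193.

[8] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

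[9] J.H. Bramble, J.E. Pasciak, A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems, Math. Comp. 50 (1988) 1–17.

[10] H.C. Elman, G.H. Golub, Inexact and preconditioned Uzawa algorithms for saddle point problems, SIAM J. Numer. Anal. 31 (1994) 1645–1661.

[11] W. Zulehner, Analysis of iterative methods for saddle point problems: a unified approach, Math. Comp. 71 (2002) 479–505.

[12] G.H. Golub, M.L. Overton, The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems, Numer. Math. 53 (1988) 571–593.

[13] E. Giladi, G.H. Golub, J.B. Keller, Inner and outer iterations for the Chebyshev algorithm, SIAM J. Numer. Anal. 35 (1998) 300–319.

[14] G.H. Golub, Q. Ye, Inexact preconditioned conjugate gradient method with inner–outer iteration, SIAM J. Sci. Comput. 21 (1999) 1305–1320.

[15] O. Axelsson, P.S. Vassilevski, Algebraic multilevel preconditioning methods. I, Numer. Math. 56 (1989) 157–177.

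[16] D.A. Spielman, S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, SIAM J. Matrix Anal. Appl. 35 (2014) 835–885.

[17] Y. Notay, P.S. Vassilevski, Recursive Krylov-based multigrid cycles, Numer. Linear Algebra Appl. 15 (2008) 473–487.

[18] K. Scaman, F. Bach, S. Bubeck, Y.T. Lee, L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, in: Proceedings of ICML, 2017.

[19] A. Salim, L. Condat, D. Kovalev, P. Richtárik, An optimal algorithm for strongly convex minimization under affine constraints, in: Proceedings of AISTATS, 2022; arXiv:2102.11079.

[20] G.H. Golub, R.S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Parts I and II, Numer. Math. 3 (1961) 147–168.
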